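# Kernel Regression with Data-Driven Bandwidths under Adaptive Sampling: Normality at Most Points and Most Scales

Claude

*Autonomous unpublished manuscript*

We study the kernel estimate of a multivariate regression function when each design point may be chosen, by an unknown rule, from all earlier observations. The errors are martingale differences with a continuous positive variance function and bounded standardized conditional moments of some order above two. At a prescribed point the studentized error need not be asymptotically normal. We let the point range over the part of the unit cube that was sampled with intensity at least \(\lambda n\). The studentized error, as a process in the bandwidth, is then distributed approximately as the Gaussian process of Mack and Müller (*J. Multivariate Anal.* **23** (1987), 169–182), for all but \(O(\log(2/\lambda))\) octaves of bandwidths between \((\lambda n)^{-1/d}\) and 1. This count is uniform over sampling rules, its order is sharp, and good octaves can be recognized from the design points alone. For compactly supported, radially nonincreasing kernels that are piecewise convex or concave, the result holds if and only if the kernel satisfies a square Dini condition. When the design has a positive, possibly random, limiting density at the scale of the bandwidth, nearest-neighbor scaling, variance stabilization and plug-in bandwidths retain their usual properties at most points.

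*Key words and phrases:* multivariate kernel regression, adaptive sampling, local scaling, martingale, tightness, weak convergence in \(C[a,b]\), average coverage.

## 1. INTRODUCTION

Let \((X_1,Y_1),\ldots,(X_n,Y_n)\) be observed in sequence, with \(X_i\in\mathbb R^d\) and
\[
Y_i=r(X_i)+\sigma(X_i)e_i .
\]
The \(e_i\) are martingale differences, and \(X_i\) may depend in any way on the past. Sequential experiments, bandit algorithms and nonlinear autoregressions all produce data of this kind. For a kernel \(w\) and a bandwidth \(h\), put \(w_i=w((X_i-x)/h)\) and
\[
r_n(x,h)=\frac{\sum w_iY_i}{\sum w_i},\qquad
\bar r_n(x,h)=\frac{\sum w_ir(X_i)}{\sum w_i},\qquad
s_n(x,h)=\frac{\sigma(x)(\sum w_i^2)^{1/2}}{\sum w_i}.
\]
These are the Nadaraya–Watson estimate, its center, and the standard error one would quote for a fixed design. Our subject is the studentized error
\[
T_n(x,h)=\{r_n(x,h)-\bar r_n(x,h)\}/s_n(x,h), \tag{1}
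\]
taken to be zero when all weights vanish.

For independent, identically distributed pairs, Mack and Müller [16], following Krieger and Pickands [13] and Abramson [1], proved that the error at bandwidth \(th_n\) converges weakly as a process in \(t\in[a,b]\). After centering and standardization their limit is the Gaussian process \(G\) with mean zero and
\[
\operatorname{cov}(G(s),G(t))=(st)^{-d/2}\int w(z/s)w(z/t)\,dz\Big/\int w^2 . \tag{2}
\]
They concluded that a bandwidth may be estimated from the sample it is used on, whether to minimize the error, to imitate a nearest-neighbor rule, or to obtain intervals of constant width. Einmahl and Mason [7] and Portier [20] give later results for independent data.

Much less is known when the design is also data-driven. For linear models, Lai and Wei [14] proved asymptotic normality under a stability condition, which asks that the observed information be asymptotically nonrandom. Without it normality can fail, and the usual remedies change the estimate, by a decorrelating correction [5] or by weights based on known sampling probabilities [9]. Kernel estimates are known to have normal limits under random normalization for special designs, such as null recurrent Markov chains [11] and integrated or nearly integrated linear processes [6, 23]. For general adaptive designs, Delattre and Gaïffas [4] give error bounds rather than limit laws, and Bhattacharjee, So and Dasgupta [3] show that the ordinary nearest-neighbor rule can be inconsistent. We know of no earlier normal approximation for (1) that is uniform over sampling rules.

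A simple example shows what can be expected. Observe normal errors on a regular grid, and observe the whole grid again if \(T_n(x_0,h)<0\). The final design is uniform, yet the final statistic at \(x_0\) is positive with probability \(5/8\). So some *points* must be given up. A sampler who acts in this way separately in each window of width \(h\) distorts the errors throughout the region. So some *bandwidths* must be given up as well.

Our main result, Theorem 1, says that little else is lost. To each octave of bandwidths we attach a number \(\gamma_j\), computed from the design points. With high probability, in every octave with small \(\gamma_j\), the paths \(t\mapsto T_n(x,t2^{-j})\) are distributed nearly as \(G\) when \(x\) ranges over the well sampled region. If "well sampled" means an intensity of at least \(\lambda n\), then
\[
\sum_j\gamma_j\le4+5\log(1+1/\lambda)
\]
for every configuration of points. For fixed \(\lambda\) and fixed accuracy, a sampling rule can therefore spoil only a bounded number of octaves, however large \(n\) is. The resulting intervals have correct coverage on average over \(x\), in the sense of Nychka [18].

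The reason is that the errors in disjoint windows are martingales which never move at the same time. They behave like independent processes read off at random times, as in Knight's theorem [12]. In most octaves these times can be approximately described with far fewer bits than there are windows. They then carry too little information to distort more than a small fraction of the windows.

The kernel plays a part that it does not play for independent data. Within the class (W1)–(W2) below, the theorem holds exactly when the modulus of continuity satisfies \(\int_0^1\omega(u)^2\,du/u<\infty\). Entropy integrals for martingales [17, 21], applied with coverings in the supremum norm, ask for more. If \(\omega(u)\asymp(\log 1/u)^{-1/2}(\log\log 1/u)^{-p}\), they require \(p>1\), whereas the exact condition is \(p>1/2\).

Section 2 gives the conditions and two deterministic lemmas. Section 3 treats tightness, Section 4 contains the main theorem and its applications, and Section 5 proves sharpness.

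## 2. PRELIMINARIES

The conditions on the kernel are as follows.

(W1) \(w(z)=W(|z|)\) and \(\int w=1\), where \(W\) is bounded, nonincreasing, continuous at 0, and zero on \((1,\infty)\).

(W2) Finitely many points divide \((0,1)\) into open intervals on each of which \(W\) is convex or concave.

(W3) \(\int_0^1\omega(u)^2\,du/u<\infty\), where \(\omega(u)=\sup_s\{W(s)-W(se^u)\}\).

Condition (W3) makes \(w\) continuous. The triangular, Epanechnikov and biweight kernels satisfy all three conditions, while the uniform kernel violates (W3).

The observations are adapted to a filtration \((\mathcal F_i)\), which may include outside randomization, and satisfy:

(A1) \(X_i\) is \(\mathcal F_{i-1}\)-measurable.

(A2) \(E(e_i\mid\mathcal F_{i-1})=0\), \(E(e_i^2\mid\mathcal F_{i-1})=1\) and \(E(|e_i|^{2+\alpha}\mid\mathcal F_{i-1})\le C_0\), where \(0<\alpha\le1\).

(A3) \(\sigma\) is continuous and positive.

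The function \(r\) need only be measurable, and the sampling rule may depend on \(n\). We estimate on \(D=[0,1)^d\), although the \(X_i\) may fall anywhere. Optional stopping is covered by placing the unused observations far from \(D\).

We fix \(0<a<b\), write \(|A|\) for volume and \(\|\cdot\|\) for the supremum norm, and let \(\xi\) be uniform on \(D\) and independent of the experiment. The constants \(C\) and \(c\) may change from line to line. The process in (2) is
\[
G(t)=\Big(t^d\int w^2\Big)^{-1/2}G_0(t),\qquad G_0(t)=-\int\mathcal B(v_ds^dt^d)\,dW(s),
\]
where \(\mathcal B\) is Brownian motion and \(v_d\) is the volume of the unit ball. In particular it has continuous paths.

Let \(\mathcal D_l\) be the partition of \(D\) into dyadic cubes of side \(2^{-l}\). For \(x\in Q\in\mathcal D_l\), let
\[
m_l(x)=\#\{i:X_i\in Q\}/|Q|
\]
be the observed intensity. Fix a nonrandom reference intensity \(\kappa\ge1\), which was \(\lambda n\) in the Introduction. Put
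\[
\psi_l=\log(1+m_l/\kappa),\qquad \delta_l=\int_D(\psi_l-\psi_{l+1}).
\]
Concavity gives \(\delta_l\ge0\), and \(\sum_l\delta_l\le\psi_0\). For \(0\le j\le J=\lfloor d^{-1}\log_2\kappa\rfloor\), define
\[
\gamma_j=\sum_{l\ge0}2^{-|l-j|}\delta_l+2^{-j}(1+\psi_0)+2^{jd}/\kappa . \tag{3}
\]
The first term measures the unevenness of the design near scale \(2^{-j}\). The other two are small when there are many windows and many observations per window. Summing over \(j\) gives
\[
\sum_{j=0}^J\gamma_j\le4+5\psi_0\le4+5\log(1+n/\kappa). \tag{4}
\]
Telescoping over scales in this way is familiar from local entropy averages [10].

Given integers \(0\le L\le j\), we call the cubes of \(\mathcal D_{j-L}\) *blocks*. A block is *well sampled* if \(m_{j-L}\ge\kappa\) on it. We write \(h=2^{-j}\) and \(k(x)=m_{j-L}(x)h^d\). Note that \(\gamma_j\le2^{-L}\) implies \(j\ge L\). The next two lemmas hold for every configuration of points and every \(\kappa\).

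**Lemma 1.** *Let \(\mathcal H\) be a uniformly bounded, equicontinuous family of functions vanishing outside a fixed ball, and let \(\eta>0\). For each sufficiently large \(L\) there is \(\theta>0\) such that \(\gamma_j\le\theta\) implies*
\[
\sup_{\varphi\in\mathcal H}\Big|\frac1{k(x)}\sum_i\varphi\Big(\frac{X_i-x}h\Big)-\int\varphi\Big|\le\eta \tag{5}
\]
*for all \(x\) in the well sampled blocks, apart from a set of volume at most \(\eta\).*

*Proof.* For a positive integer \(L'\), put \(\rho=(\kappa+m_{j+L'})/(\kappa+m_{j-L})\). This function has mean one on every block, so
\[
\int_D(\rho-1-\log\rho)=\sum_{l=j-L}^{j+L'-1}\delta_l\le2^{L+L'}\gamma_j .
\]
The integrand is nonnegative, and it is constant on each of the \(2^{(L+L')d}\) small cubes of a block. Hence the blocks on which \(\sup|\rho-1|>\eta'\) have total volume at most \(C(d,L,L',\eta')\gamma_j\). On any other well sampled block, \(|m_{j+L'}/m_{j-L}-1|\le2\eta'\).

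Choose \(L'\) large and \(\eta'\) small, depending only on \(\mathcal H\) and \(\eta\). Comparison with Riemann sums then gives (5) at every point of such a block farther than \(Ch\) from its boundary. The boundary strips have total volume at most \(C2^{-L}\). It remains to take \(L\) large and then \(\theta\) small. ∎

We also need a rounded version of \(k\). For \(0<\eta<1/4\), let
\[
\tilde k(x)=\kappa h^d\max\big\{1,\ \exp(\eta\lfloor\psi_{j-L}(x)/\eta\rfloor)-1\big\}.
\]
Then \(\tilde k\ge\kappa h^d\) everywhere, and on well sampled blocks
\[
1-2\eta\le\tilde k/k\le1 . \tag{6}
\]

**Lemma 2.** *The set \(\mathcal K_j\) of all functions \(\tilde k\) that arise from configurations with \(\gamma_j\le2^{-L}\) has at most \(\exp(C\eta^{-1}2^{-L}2^{jd})\) elements, where \(C\) depends only on \(d\).*

*Proof.* Put \(q_l=\lfloor\psi_l/\eta\rfloor\). The function \(\tilde k\) is determined by \(q_0\) and the values of \(q_l-q_{l-1}\) on the cubes of \(\mathcal D_l\), \(1\le l\le j-L\). These form an integer vector with \(p\le2^{1-L}2^{jd}\) coordinates.

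Since \(m_l\le2^dm_{l-1}\), we have \(\psi_l-\psi_{l-1}\le d\), and therefore \(\int_D|\psi_l-\psi_{l-1}|\le\delta_{l-1}+2d\). Using \(2^{ld}\le2^{jd}2^{l-j}\) and (3), we bound the \(\ell_1\)-norm of the vector by
\[
\frac{\psi_0}\eta+\sum_{l=1}^{j-L}2^{ld}\Big(1+\frac{\delta_{l-1}+2d}\eta\Big)\le C\eta^{-1}(2^{-L}+\gamma_j)2^{jd}.
\]
Finally, the number of \(v\in\mathbb Z^p\) with \(|v|_1\le s\) is at most \(2^s\sum_v2^{-|v|_1}=2^s3^p\). ∎

## 3. TIGHTNESS OF THE PROCESS \(M(\cdot)\)

In this section \((\zeta_i)\) is any finite sequence of square integrable martingale differences, \(B^2=\sum E\zeta_i^2\), and
\[
M(t)=\sum_i\zeta_i\,w(z_i/t),\qquad a\le t\le b, \tag{7}
\]
with arbitrary predictable \(z_i\in\mathbb R^d\). We bound a maximum by following the conditional law of its location, an idea taken from Russo and Van Roy [22]; see also [2]. The additional observation is that terms with nearly disjoint supports combine in squares.

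**Lemma 3.** *Let \(\mathcal P_l\) be finitely many partitions of an interval, \(\mathcal P_l\) having \(p_l\) cells. Let \(g_{il}\) be predictable functions, constant on the cells of \(\mathcal P_l\), with \(\|g_{il}\|\le A_l\) for nonrandom \(A_l\). Suppose that, for each \(i\), at most \(q\) of the \(g_{il}\) are nonzero at any point. Then*
\[
E\Big\|\sum_i\zeta_i\sum_lg_{il}\Big\|\le2B\Big\{q\sum_lA_l^2\log(2p_l)\Big\}^{1/2}.
\]

*Proof.* Let \(\Theta\) record a cell of the common refinement on which the norm is attained, together with the sign of the sum there. Let \(\pi_i\) be the conditional law of \(\Theta\) at time \(i\), and put \(\tilde g_{il}(\tau,\pm)=\pm g_{il}(\tau)\). By the martingale property, the expectation in question equals
\[
\sum_iE\Big[\zeta_i\sum_l(\pi_i-\pi_{i-1})(\tilde g_{il})\Big]. \tag{8}
\]
Let \(H_{il}^2=\sum_P(\pi_i(P)^{1/2}-\pi_{i-1}(P)^{1/2})^2\), summed over the \(2p_l\) signed cells of \(\mathcal P_l\). The Cauchy–Schwarz inequality gives
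\[
|(\pi_i-\pi_{i-1})(\tilde g_{il})|\le A_lH_{il}\{2(\pi_i+\pi_{i-1})(\tilde g_{il}\ne0)\}^{1/2}.
\]
Applying it again, now in \(l\), shows that the square of the inner sum in (8) is at most \(4q\sum_lA_l^2H_{il}^2\).

The quantity \(H_{il}^2\) is at most the Kullback–Leibler divergence of \(\pi_i\) from \(\pi_{i-1}\) on the signed cells. The expected divergence equals the decrease in expected entropy at step \(i\). Hence \(\sum_iEH_{il}^2\le\log(2p_l)\), and the Cauchy–Schwarz inequality in (8) completes the proof. ∎

From now on let \(u_l=2^{-2^l}\), and let \(\mathcal P_l\) divide \([\log a,\log b]\) into \(1/u_l\) equal intervals. Regarding a function of \(t\) as a function of \(\tau=\log t\), let \(\Pi_l\) interpolate it linearly between the endpoints of these intervals.

**Proposition 1.** *Assume (W1)–(W3). For each \(\eta>0\) there is \(l_0\) such that every process (7) satisfies \(E\|M-\Pi_lM\|\le\eta B\) for \(l\ge l_0\). Moreover, \(E\|M\|\le CB\).*

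*Proof.* Put \(V(y)=W(e^y)\), so that \(w(z_i/t)=V(\log|z_i|-\tau)\). Let \(y_1,\ldots,y_P\) be the logarithms of the division points in (W2), together with 0. On a convex or concave piece \((s_1,s_2)\) we have \(|W'(s)|\le W(0)/\min(s-s_1,s_2-s)\). Thus \(V\) is locally Lipschitz away from the \(y_p\), with
\[
|V'(y)|\le C\big(1+\max_p|y-y_p|^{-1}\big). \tag{9}
\]

Let \(\Gamma_l\) replace a function on each cell of \(\mathcal P_l\) by its value at the left endpoint. Suppose the \(g_i\) are predictable and \(\Lambda\)-Lipschitz in \(\tau\). Applying Lemma 3 separately to each term of \(g_i-\Gamma_lg_i=\sum_{m\ge l}(\Gamma_{m+1}-\Gamma_m)g_i\) gives
\[
E\Big\|\sum_i\zeta_i(g_i-\Gamma_lg_i)\Big\|\le CB\Lambda\sum_{m\ge l}u_m2^{m/2}\le CB\Lambda u_l2^{l/2}. \tag{10}
\]

Now fix \(p\). Let \(\chi_l(y)\) equal 1 for \(|y-y_p|\le u_l\) and 0 for \(|y-y_p|\ge2u_l\), and be linear in between. For large \(l_1\) we have the uniformly convergent expansion
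\[
V_p:=(V-V(y_p))\chi_{l_1}=\sum_{l\ge l_1}F_l,\qquad F_l=(V-V(y_p))(\chi_l-\chi_{l+1}).
\]
The function \(F_l\) is bounded by \(2\omega(u_l)\) and supported where \(u_{l+1}\le|y-y_p|\le2u_l\). By (9) it has Lipschitz constant \(C/u_{l+1}\).

Replace \(F_l(\log|z_i|-\tau)\) by its image under \(\Gamma_{l+2}\). By (10) and \(u_{l+2}=u_{l+1}^2\), this costs at most \(CBu_{l+1}2^{l/2}\). The image vanishes unless \(u_{l+1}/2\le|\log|z_i|-\tau-y_p|\le3u_l\), so at most two images are nonzero at any \(\tau\). Lemma 3, applied to partial sums, yields
\[
E\Big\|\sum_i\zeta_iV_p(\log|z_i|-\cdot)\Big\|\le CB\Big\{\sum_{l\ge l_1}2^l\omega(u_l)^2\Big\}^{1/2}+CB\sum_{l\ge l_1}u_{l+1}2^{l/2}.
\]
Since \(2^l\omega(u_l)^2\le C\int_{u_l}^{u_{l-1}}\omega(u)^2\,du/u\), condition (W3) makes the right side at most \(\eta B/(4P)\) for large \(l_1\). Interpolation does not increase the norm, so the \(V_p\) together contribute at most \(\eta B/2\) to \(E\|M-\Pi_lM\|\).

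The remainder \(V-\sum_pV_p\) is Lipschitz, and \(\|f-\Pi_lf\|\le2\|f-\Gamma_lf\|\) for continuous \(f\). By (10), the remainder contributes at most \(\eta B/2\) for large \(l\). The last assertion follows because \(E|M(t)|\le W(0)B\) at each node. ∎

To handle many windows at once we turn this bound into a supermartingale. The construction is that of Burkholder and Pisier; see [8, 19].

**Lemma 4.** *Let \(\eta\) and \(\Pi=\Pi_l\) be as in Proposition 1. There is a Lipschitz function \(U\) on \(C[a,b]\) such that \(\|f\|\le U(f)\le\|f\|+\eta\) and*
\[
EU(f+\zeta g)\le U(f)+\eta E\zeta^2
\]
*for every centered \(\zeta\) and every \(g=w(z/\cdot)-\Pi w(z/\cdot)\).*

*Proof.* Put \(U(f)=\sup\{E\|f+M-\Pi M\|-\eta B^2\}\), over all processes (7) on finite probability spaces. Then \(U\) is 1-Lipschitz. The two bounds follow from the choice \(M=0\) and from Proposition 1.

Let \(s=ps_1+(1-p)s_2\) with \(0<p<1\). Starting at \(f+sg\), move to \(f+s_1g\) or \(f+s_2g\) with probabilities \(p\) and \(1-p\), and then continue nearly optimally. This shows that \(s\mapsto U(f+sg)-\eta s^2\) is concave. Jensen's inequality gives the result. ∎

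## 4. WEAK CONVERGENCE OF THE PROCESS \(T_n(x,\cdot)\)

The following inequality takes the place of independence between distant windows.

**Lemma 5.** *Assume (A1). For \(x\in D\), let \(S_i(x)\) be jointly measurable supermartingales with \(S_0(x)=0\) and \(|S_i(x)|\le A\). Suppose \(S_i(x)=S_{i-1}(x)\) unless \(|X_i-x|\le bh\). Then, for \(\eta>0\),*
\[
P\Big\{\int_DS_n(x)\,dx>\eta\Big\}\le\exp\Big\{-\frac{\eta^2}{4A^2(3bh)^d}\Big\}.
\]

*Proof.* We may assume \(\eta\le A\). Put \(s=\eta/(2A^2)\), and let \(x\) run over the points in \(D\) of a translate of the lattice \(3bh\mathbb Z^d\). At each step at most one factor of \(\prod_x(1+sS_i(x))\) changes, and that factor is predictable. The product is therefore a positive supermartingale. Since \(\log(1+v)\ge v-v^2\) for \(|v|\le1/2\),
\[
E\exp\sum_x\{sS_n(x)-s^2A^2\}\le1 .
\]
Averaging over translates and using Jensen's inequality gives \(E\exp\{(3bh)^{-d}(s\int_DS_n-s^2A^2)\}\le1\). Now apply Markov's inequality. ∎

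For a block \(Q\), let \(P_{j,Q}\) be the law of the path \(t\mapsto T_n(x,t2^{-j})\) in \(C[a,b]\) when \(x\) is uniform on \(Q\) and *the data are held fixed*. If all weights vanish at \(t=a\), we replace the path by zero. Let \(P_G\) be the law of \(G\), and let \(\beta(P,P')\) be the supremum of \(|\int\phi\,dP-\int\phi\,dP'|\) over 1-Lipschitz functions \(\phi\) with values in \([0,1]\). Put
\[
\Delta_j=\sum_{Q\text{ well sampled}}|Q|\,\beta(P_{j,Q},P_G).
\]

**Theorem 1.** *Assume (W1)–(W3) and (A1)–(A3). For each \(\varepsilon>0\) there are an integer \(L\) and a number \(\theta>0\) such that*
\[
P\{\Delta_j\le\varepsilon\text{ for every }j\text{ with }\gamma_j\le\theta\}\ge1-\varepsilon .
\]
*They depend only on \(\varepsilon,d,w,a,b,\sigma,\alpha,C_0\), and not on \(n\), \(\kappa\), \(r\) or the sampling rule. At most \(\theta^{-1}\{4+5\log(1+n/\kappa)\}\) of the octaves \(0\le j\le J\) have \(\gamma_j>\theta\).*

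*Remark.* One step of the proof uses compactness, so we obtain no numerical value for \(\theta\). The selection rule in Corollary 3 does not need one.

*Proof.* The last assertion is (4). For the first, we choose small numbers \(\eta_1,\eta_2,\eta\), then \(L\), and finally \(\theta\).

*Step 1: test functions.* Take \(\Pi\) and \(U\) from Lemma 4 for the value \(\eta_1\), with a grid so fine that \(E\|G_0-\Pi G_0\|\le\eta_1\). Let \(t_1,\ldots,t_p\) be the nodes. Write \(\mathbf G=(G_0(t_1),\ldots,G_0(t_p))\), and let \(\Sigma\) be its covariance matrix. We give \(\mathbb R^p\) the maximum norm.

The real functions \(\phi(v)=\int e^{\mathrm iy\cdot v}\hat\phi(y)\,dy\), with \(\hat\phi\) continuous and compactly supported, are dense in \(C_0(\mathbb R^p)\). Vague convergence to a probability law is weak convergence. Hence there are finitely many such \(\phi\), and an \(\eta_2>0\), such that every law \(P\) on \(\mathbb R^p\) satisfies
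\[
\max_\phi\Big|\int\phi\,dP-E\phi(\mathbf G)\Big|\le\eta_2\quad\Longrightarrow\quad\beta(P,P_{\mathbf G})\le\eta_1 . \tag{11}
\]
Constants below may depend on these choices, but not on \(\eta,L,\theta\), or on the design.

*Step 2: flat points.* Let \(\eta<\min(\eta_1,1/4)\). Let \(\mathcal H\) consist of the products \(w(\cdot/s)w(\cdot/t)\), \(s,t\in[a,b]\), and one continuous, compactly supported \(\varphi_0\ge1_{\{|z|\le b\}}\). Call a point of a well sampled block *flat* if it satisfies (5). By (6), a flat point \(x\) has at most \(K\tilde k(x)\) design points within distance \(bh\), where \(K=2(1+\int\varphi_0)\).

We need only consider the nonrandom set of \(j\) with \(h=2^{-j}\le\theta\) and \(\kappa h^d\ge1/\theta\). Take \(\theta\le2^{-L}\) so small that Lemma 1 applies, that \(\theta^{\alpha/2}\le\eta\), and that \(|\sigma^2(x')/\sigma^2(x)-1|\le\eta\) whenever \(x\in D\) and \(|x'-x|\le bh\).

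*Step 3: supermartingales for a nonrandom normalization.* Fix \(k_0\in\mathcal K_j\), and note that \(k_0\ge1/\theta\). Let \(I_i(x)\) indicate that \(X_i\) is among the first \(\lfloor Kk_0(x)\rfloor\) design points within distance \(bh\) of \(x\). This indicator is predictable. Put
\[
\zeta_i(x)=\frac{I_i(x)\sigma(X_i)e_i}{\sigma(x)k_0(x)^{1/2}},\qquad
N_i(x,t)=\sum_{l\le i}\zeta_l(x)\,w\Big(\frac{X_l-x}{th}\Big).
\]
The conditional variances of the \(\zeta_i(x)\) sum to at most \(2K\). By Lemma 4,
\[
A_i(x)=U(N_i-\Pi N_i)+\eta_1\Big\{2K-\sum_{l\le i}E(\zeta_l^2\mid\mathcal F_{l-1})\Big\}
\]
is a nonnegative supermartingale, with \(A_0\le(2K+1)\eta_1\) and \(A_n\ge\|N_n-\Pi N_n\|\). Apply Lemma 5 to \(\min(A_i,1)-\min(A_0,1)\). Except with probability \(\exp(-c\eta^2h^{-d})\),
\[
\int_D\min(1,\|N_n(x,\cdot)-\Pi N_n(x,\cdot)\|)\,dx\le(2K+2)\eta_1 . \tag{12}
\]

Next let \(\mathbf N_i(x)\) be the vector of values of \(N_i(x,\cdot)\) at the nodes, and let \(\Sigma_i(x)\) be its predictable covariation matrix. For \(y\) in the support of one of the \(\hat\phi\), consider the martingale
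\[
\mathcal E_i(x,y)=\prod_{l\le i}\frac{\exp\{\mathrm iy\cdot(\mathbf N_l-\mathbf N_{l-1})\}}{E[\exp\{\mathrm iy\cdot(\mathbf N_l-\mathbf N_{l-1})\}\mid\mathcal F_{l-1}]}.
\]
By (A2), \(\log E(e^{\mathrm ive_l}\mid\mathcal F_{l-1})=-v^2/2+O(|v|^{2+\alpha})\) for small predictable \(v\). At most \(Kk_0\) factors differ from one, and each has \(v=O(k_0^{-1/2})\). Therefore, for small \(\theta\),
\[
\mathcal E_i(x,y)=\exp\{\mathrm iy\cdot\mathbf N_i(x)+\tfrac12y^T\Sigma_i(x)y+O(\eta)\}. \tag{13}
\]
In particular \(\mathcal E_i\) is bounded by a constant. For a nonrandom function \(s:D\to\{-1,0,1\}\), constant on blocks, put
\[
S_i(x)=s(x)\operatorname{Re}\int\hat\phi(y)e^{-y^T\Sigma y/2}\{\mathcal E_i(x,y)-1\}\,dy .
\]
By Lemma 5, except with probability \(\exp(-c\eta^2h^{-d})\),
\[
\int_DS_n(x)\,dx\le\eta . \tag{14}
\]

*Step 4: a union bound.* There are \(3^{2^{(j-L)d}}\) choices of \(s\). By Lemma 2, the probability that (12) or (14) fails for some \(k_0,s,\phi\) is at most
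\[
C\exp\{(C\eta^{-1}2^{-L}-c\eta^2)2^{jd}\}.
\]
Choose \(L\) so large that the exponent is at most \(-c\eta^22^{jd}/2\). For small \(\theta\), the sum over all \(j\) with \(2^{-j}\le\theta\) is less than \(\varepsilon\). We work off this exceptional event.

*Step 5: substitution of the observed design.* Suppose \(\gamma_j\le\theta\). Then \(\tilde k\in\mathcal K_j\), so we may take \(k_0=\tilde k\). At a flat point the truncation in \(I_i\) is inactive, and (5) and (6) give \(\Sigma_n(x)=\Sigma+O(\eta)\). Hence, by (13),
\[
S_n(x)=s(x)\{\phi(\mathbf N_n(x))-E\phi(\mathbf G)+O(\eta)\}.
\]
The other points of the well sampled blocks have volume at most \(\eta\). Choose \(s=0\) off those blocks, and choose the appropriate sign on each of them. Then (14) gives
\[
\sum_{Q\text{ well sampled}}\Big|\int_Q\{\phi(\mathbf N_n(x))-E\phi(\mathbf G)\}\,dx\Big|\le C\eta .
\]
By Markov's inequality, the law of \(\mathbf N_n\) on \(Q\) satisfies the hypothesis of (11), except on well sampled blocks of total volume \(C\eta/\eta_2\). Let \(P^N_Q\) be the law of \(N_n(x,\cdot)\) on \(Q\). Combining this with (12), we obtain
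\[
\sum_{Q\text{ well sampled}}|Q|\,\beta(P^N_Q,P_{G_0})\le(2K+4)\eta_1+C\eta/\eta_2 . \tag{15}
\]

Finally, at a flat point, uniformly in \(t\),
\[
T_n(x,th)=(1+O(\eta))\Big(t^d\int w^2\Big)^{-1/2}N_n(x,t).
\]
The error from the factor \(1+O(\eta)\) is controlled by applying (15) to the test function \(f\mapsto\min(1,C\eta\|f\|)\). It follows that \(\Delta_j\le C'\eta_1+C\eta\), where \(C'\) depends only on \(d,w,a,b\). Choosing \(\eta_1\) and then \(\eta\) small proves the theorem. ∎

The conditions of Theorem 1 remain in force in the three corollaries. We write \(\Phi\) for the standard normal distribution function. For a bandwidth function \(h(\cdot)\), put
\[
\mathcal R_n(h(\cdot))=\sup_z\big|\,|\{x\in D:T_n(x,h(x))\le z\}|-\Phi(z)\big| .
\]
The fraction of \(D\) on which \(r_n\pm zs_n\) covers \(\bar r_n\) differs from its nominal value by at most \(2\mathcal R_n\). The first corollary allows any slowly varying local scaling, chosen after the data are seen.

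**Corollary 1.** *For each \(\varepsilon>0\) there are \(L,\theta,C\) with the following property. For every sampling rule, with probability at least \(1-\varepsilon\),*
\[
\mathcal R_n(t(\cdot)2^{-j})\le\varepsilon+|\{m_{j-L}<\kappa\}|+C\int_D|t-\bar t|
\]
*simultaneously for all \(j\) with \(\gamma_j\le\theta\) and all measurable \(t:D\to[a,b]\). Here \(\bar t\) is the blockwise average of \(t\).*

*Proof.* Let \(\operatorname{osc}(f)=\sup_{|s-t|\le\eta}|f(s)-f(t)|\), and choose \(\eta\) with \(E\min(1,\operatorname{osc}G)\le\varepsilon'\). Apply Theorem 1 with \(\varepsilon'\), and consider the well sampled blocks. By Lemma 1, the paths that were replaced by zero occupy volume at most \(\varepsilon'\).

Since \(\operatorname{osc}\) is 2-Lipschitz, the paths have oscillation at most \(\sqrt{\varepsilon'}\) outside a set of volume \(3\sqrt{\varepsilon'}\). Also \(|t-\bar t|\le\eta\) outside a set of volume \(\eta^{-1}\int|t-\bar t|\). On a block \(Q\), the distribution function of the path evaluated at \(\bar t\) is within \(2\beta(P_{j,Q},P_G)^{1/2}\) of \(\Phi\). The volume-weighted sum of these errors is at most \(2\sqrt{\varepsilon'}\). Now take \(\varepsilon'\) small. ∎

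The second corollary is the counterpart of the theorem in [16]. The experiments are defined on one probability space, and the random functions \(f\) and \(t^*\) may depend on the errors in any way.

**Corollary 2.** *Let \(h_n\to0\), \(nh_n^d\to\infty\) and \(j_n=\lceil\log_2(1/h_n)\rceil\). Suppose that for each fixed integer \(l\),*
\[
m_{j_n+l}(\xi)/n\xrightarrow{p}f(\xi)\in(0,\infty).
\]
*Let \(\hat t_n\) be a data-driven function with \(\hat t_n(\xi)\xrightarrow{p}t^*(\xi)\in(0,\infty)\).*

(a) *In \(C[a,b]\), \(T_n(\xi,\cdot\,h_n)\Rightarrow G\), jointly with \((\xi,f(\xi),t^*(\xi))\), of which \(G\) is independent.*

(b) *We have \(\mathcal R_n(\hat t_nh_n)\xrightarrow{p}0\) and*
\[
nh_n^d\,s_n^2(\xi,\hat t_n(\xi)h_n)\xrightarrow{p}\frac{\sigma^2(\xi)\int w^2}{f(\xi)\,t^*(\xi)^d}.
\]

(c) *Suppose that \(r\) is twice continuously differentiable and \(h_n=n^{-1/(d+4)}\). Let \(\tilde r_n\) be the local linear estimate with kernel \(w\), and put \(R_n(t)=n^{2/(d+4)}\{\tilde r_n(\xi,th_n)-r(\xi)\}\). Then, in \(C[a,b]\),*
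\[
R_n(t)\Rightarrow\frac{t^2}2\int z^T\nabla^2r(\xi)z\,w(z)\,dz+\Big\{\frac{\sigma^2(\xi)\int w^2}{f(\xi)t^d}\Big\}^{1/2}G(t),
\]
*and \(R_n(\hat t_n(\xi))-R_n(t^*(\xi))\xrightarrow{p}0\).*

*Proof.* Take \(\kappa=\lambda n\) with \(\lambda\) fixed. Since \(\log^2(1+v)\le v\), we have \(\int_D\psi_l^2\le1/\lambda\). Uniform integrability gives \(\int_D\psi_{j_n+l}\xrightarrow{p}\int_D\log(1+f/\lambda)\), and so \(\delta_{j_n+l}\xrightarrow{p}0\) for each \(l\). As \(\sum_l\delta_l\) is bounded, \(\gamma_{j_n}\xrightarrow{p}0\). The expected volume of the blocks that are not well sampled has upper limit at most \(P\{f(\xi)\le\lambda\}\), which vanishes as \(\lambda\to0\).

Apply Theorem 1 on \([a,2b]\), noting that \(1\le2^{j_n}h_n<2\) and that \(G\) is stationary in \(\log t\). A bounded random function \(g\) on \(D\) is the \(L_1\)-limit of its block averages. Hence
\[
\int_Dg(x)\{\phi(T_n(x,\cdot\,h_n))-E\phi(G)\}\,dx\xrightarrow{p}0
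\]
for bounded Lipschitz \(\phi\). Taking expectations proves (a).

For (b), truncate \(\hat t_n\) to a large interval \([a,b]\). The truncated function converges in \(L_1\), so its distance from its block averages tends to zero, and Corollary 1 applies. The limit of \(s_n^2\) follows from Lemma 1.

For (c), put \(z_i=(X_i-\xi)/h_n\). By Lemma 1, for each monomial \(q\) and uniformly in \(t\),
\[
(nh_n^d)^{-1}\sum_iw(z_i/t)q(z_i)\xrightarrow{p}f(\xi)\int w(z/t)q(z)\,dz .
\]
The normalized local linear design matrix thus has a nonsingular diagonal limit, and Taylor's formula gives the bias term. Proposition 1, applied given \(\xi\) to the first \(Knh_n^d\) visits to the window with \(K\) large, shows that
\[
\sup_t\Big|\sum_iw(z_i/t)z_i\sigma(X_i)e_i\Big|=O_p((nh_n^d)^{1/2}).
\]
The stochastic part of the intercept therefore equals \(r_n-\bar r_n+o_p((nh_n^d)^{-1/2})\), uniformly in \(t\). The weak convergence now follows from (a). The last assertion follows from tightness, since \([a,b]\) is arbitrary. ∎

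Nearest-neighbor scaling is the case \(t^{*d}\propto1/f\), and variance stabilization is the case \(t^{*d}\propto\sigma^2/f\). Part (c) shows that a consistent plug-in bandwidth performs as well as the best bandwidth for the realized design density, even though that density is random.

The last corollary needs no limiting density, only some exploration.

**Corollary 3.** *Suppose that \(\lambda_nn\) design points, at nonrandom times, are independent and uniform on \(D\), the others being chosen by any rule. Put \(\kappa=\lambda_nn/2\). Let \(\mathcal J_n\subset\{0,\ldots,J\}\) be nonrandom with \(\#\mathcal J_n/\log(2/\lambda_n)\to\infty\), and let \(\hat\jmath\) minimize \(\gamma_j\) over \(\mathcal J_n\). Then \(\mathcal R_n(2^{-\hat\jmath})\xrightarrow{p}0\), uniformly over the rules.*

*If \(r\) is Hölder continuous of order \(\nu\le1\) and \(\max_{j\in\mathcal J_n}n2^{-j(d+2\nu)}\to0\), the same holds with \(r(x)\) in place of \(\bar r_n\) in (1).*

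*Proof.* By (4), \(\gamma_{\hat\jmath}\le\theta_n\) for a nonrandom sequence \(\theta_n\to0\). Chebyshev's inequality for the uniform points gives \(E|\{m_{j-L}<\kappa\}|\le2\cdot2^{jd}/\kappa\). The sum of these bounds over all \(j\) with \(2^{jd}/\kappa\le\theta_n\) is at most \(4\theta_n\). Now use Corollary 1 with \(t\equiv1\).

For the second part, \(|\bar r_n-r|/s_n\) is at most \(Ch^\nu\) times the square root of the number of points in the window. Its square has integral at most \(Cnh^{d+2\nu}\) over \(D\). ∎

Thus, for a fixed exploration fraction, it suffices to search over a number of octaves that grows arbitrarily slowly. The sampling probabilities need not be known, and the observations need not be reweighted.

## 5. SHARPNESS OF THE CONDITIONS

In this section \(\sigma\equiv1\) and the errors are independent standard normal variables. For a nonadaptive design, \(T_n(x,h)\) would then be exactly standard normal whenever some weight is positive.

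We first show that the order of the count in Theorem 1 is attained, subject to the obvious limit of \(J+1\) octaves.

**Theorem 2.** *Assume (W1), and let \(u,\varepsilon>0\). There is \(c>0\) with the following property. Whenever \(\kappa\) and \(n/\kappa\) are sufficiently large, some adaptive design has \(m_l\ge\kappa\) on \(D\) for all \(l\le J\), and*
\[
P\{T_n(\xi,2^{-j})>u\}\ge1-\varepsilon
\]
*for at least \(c\min\{\log\kappa,\log(n/\kappa)\}\) values of \(j\in\{0,\ldots,J\}\).*

*Proof.* First observe once at the center of each cube of \(\mathcal D_{J+1}\). This gives \(m_l\ge\kappa\) for \(l\le J\). Choose an integer \(q\) such that \(w(z)\ge w(0)/2\) for \(|z|\le\sqrt d\,2^{-q}\). The integers \(H,R,A\) will be chosen in that order.

At stage \(s=1,\ldots,S\), put
\[
j_s=J-sR,\qquad h_s=2^{-j_s},\qquad n_s=2^{Jd}h_s^dA^s .
\]
The sites of this stage are the centers of the cubes of \(\mathcal D_{j_s+q}\). At each site, take batches of \(n_s\) observations until the standardized sum of their errors reaches \(u+1\), or until \(H\) batches have been taken. Consider the window of radius \(h_s\) about \(\xi\).

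The window contains a bounded number of sites of stage \(s\). By the law of the iterated logarithm we can choose \(H\) so that all of them reach \(u+1\) with probability at least \(1-\varepsilon/3\). Let \(w_z\) and \(N_z\) be the weight and the sample size at site \(z\), and put \(v=\sum_zw_z^2N_z\), so that \(v\ge w(0)^2n_s/4\). On the event just described, stage \(s\) contributes at least
\[
(u+1)\sum_zw_zN_z^{1/2}\ge(u+1)v^{1/2}
\]
to \(\sum w_ie_i\).

The probability that the window contains a site of a later stage is at most \(C2^{-Rd}\). This is less than \(\varepsilon/3\) for large \(R\).

The window contains at most \(Cn_s/A\) earlier observations, with \(C\) independent of \(A\ge2\). Given \(\xi\), their weighted error sum is a martingale with second moment at most \(Cn_s/A\). For large \(A\) it therefore exceeds \(-v^{1/2}/2\) with probability at least \(1-\varepsilon/3\).

Altogether, with probability at least \(1-\varepsilon\) and for large \(A\),
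\[
T_n(\xi,h_s)\ge(u+\tfrac12)(1+C/A)^{-1/2}>u .
\]
The construction uses at most \(C\kappa A^S\) observations, and the rest are placed far from \(D\). It is feasible when \(SR\le J\) and \(C\kappa A^S\le n\), which gives the stated count. ∎

In particular, with \(\kappa=n^{1-p}\) and \(0<p<1\), a positive proportion of all octaves can be spoiled. With \(\kappa=n^{1-o(1)}\), Theorem 1 shows that the proportion tends to zero.

It remains to show that (W3) is necessary. The construction is a quantitative form of the binary search that makes thresholds unlearnable online [15]; compare [3].

**Theorem 3.** *Assume (W1) and (W2), and suppose that (W3) fails. There are adaptive designs, indexed by \(j\to\infty\) and with \(\kappa=4^{jd}\), such that \(m_l\ge\kappa\) on \(D\) for \(l\le2j\) and \(\gamma_j\to0\), but for some \(c>0\) and every \(u\),*
\[
\liminf_{j\to\infty}P\Big\{\sup_{a\le t\le b}T_n(\xi,t2^{-j})>u\Big\}\ge c .
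\]
*Thus the error process is not tight, and the conclusion of Theorem 1 fails.*

*Proof.* In the notation of (9), put \(\omega_p(u)=V(y_p-u)-V(y_p+u)\). By (9), \(\omega(u)\le\max_p\omega_p(2\sqrt u)+C\sqrt u\) for \(u\le1\). Hence \(\int_0^1\omega_p(u)^2\,du/u=\infty\) for some \(p\), which we fix.

Let \(\mathbf e\) be a unit vector and let \(t_0\in(a,b)\). Choose a small ball \(\mathcal O\) about \(t_0e^{y_p}\mathbf e\) and a small \(\eta\in(0,1)\). We require that, for \(z\in\mathcal O\) and \(|v|\le\eta\), the number \(e^{-y_p}|z+v\mathbf e|\) lie in \([a,b]\), and that the derivative of \(\log|z+v\mathbf e|\) in \(v\) be at least some \(c_1>0\). Put
\[
h=2^{-j},\qquad k=2^{jd},\qquad \ell=\lfloor\sqrt k\rfloor,\qquad a_l=\omega_p(\tfrac23c_1\eta4^{-l}),\qquad A^2=\sum_{l=1}^{\ell}a_l^2 .
\]
Then \(A\to\infty\). The integers \(n_l=\lceil ka_l^2/A^3\rceil\) satisfy \(\sum_ln_l\le k/A+\ell=o(k)\).

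Observe once at the center of each cube of \(\mathcal D_{2j}\). Then carry out the following search at each site \(x'\in D\cap(2b+2)h\mathbb Z^d\). Start with \(v_1=0\). For \(l=1,\ldots,\ell\), take \(n_l\) observations at \(x'+hv_l\mathbf e\), let \(S_l\) be the sum of their errors, and put
\[
v_{l+1}=v_l+\eta4^{-l}\operatorname{sgn}S_l .
\]
The searches use \(o(\kappa)\) observations in all. Hence \(\sum_{l<2j}\delta_l\le\psi_0-\log2\to0\), and (3) gives \(\gamma_j\to0\).

The set of \(x\in D\) with \(z=(x'-x)/h\in\mathcal O\) for some site \(x'\) has volume bounded away from zero. For such \(x\), take
\[
t_*=e^{-y_p}|z+v_{\ell+1}\mathbf e|\in[a,b].
\]
Only the search at \(x'\) meets the window. By construction,
\[
(v_{\ell+1}-v_l)\operatorname{sgn}S_l\ge\tfrac23\eta4^{-l}.
\]
At bandwidth \(t_*h\), the \(l\)th group therefore has weight at least \(V(y_p-\frac23c_1\eta4^{-l})\) if \(S_l>0\), and at most \(V(y_p+\frac23c_1\eta4^{-l})\) if \(S_l<0\). Let \(\bar V_l\) be the mean of these two nonrandom numbers. The search then contributes at least
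\[
\sum_l\big(\tfrac12a_l|S_l|+\bar V_lS_l\big)
\]
to \(\sum w_ie_i\).

The \(S_l\) are independent \(N(0,n_l)\) variables. So this sum has mean at least \(c\sum_la_ln_l^{1/2}\ge c(kA)^{1/2}\) and variance \(o(k)\). The errors on the initial grid are independent of \(t_*\), and they contribute \(O_p(k^{1/2})\). Since \(\sum w_i^2\le Ck\), we conclude that \(T_n(x,t_*h)\to\infty\) in probability, uniformly over these \(x\). ∎
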